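\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\nt}{\mathrm{nt}}
\newcommand{\at}{\mathrm{at}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title{The Limits of Convex Estimation for Complier\\ Expected Shortfall Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under full compliance, the effect of a treatment on the expected shortfall of an outcome can be obtained from two convex regressions. Under non-compliance, the standard convex estimators of complier quantile and expected shortfall effects add a nonparametric step. In this article, we show that no finite-dimensional convex method can replace this step. We study all procedures that solve a finite sequence of convex M-estimation problems and report an arbitrary function of the solutions. None is Fisher consistent for either effect, even locally and even if the distribution of the non-compliers is known. We then determine what these procedures can learn. For any continuous target on a polytope of complier distributions, the minimax bias with $k$ parameters converges, as the instrument weakens, to that of exactly $k$ sequentially chosen Wald ratios. At any fixed complier share $p$, the minimax bias for the complier expected shortfall treatment effect is $(1-p)^2e^{-\Theta(k)}$, and for a complier quantile bisection is exactly optimal. Of the order of $\log n$ parameters are thus needed to bring the bias down to $n^{-1/2}$. For a known instrument propensity, an estimator of this size is asymptotically normal without any smoothing.
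\end{abstract}

\section{Introduction}

Program evaluations often concern the lower tail of an outcome, such as the earnings of the poorest participants, and they often suffer from non-compliance. With a binary instrument, tail effects are identified for the compliers. \citet{AAI} studied the complier quantile treatment effect (CQTE). \citet{WTH} and \citet{ChenYen} studied its average over a tail, which the former call the complier expected shortfall treatment effect (CRESTE).

Convexity has shaped the estimation of both effects. Complier expectations are weighted population expectations \citep{Abadie}, but some of the weights are negative, so the weighted quantile loss is not convex. \citet{AAI} restored convexity by replacing the weights with the conditional probability of being a complier. For the expected shortfall, \citet{ChenYen} use the non-convex loss of \citet{FZ}. \citet{WTH} avoid it by combining the nonnegative weights with the two-step method of \citet{Barendse}, so that only convex problems are solved. The price is a nonparametric regression of the instrument on the outcome and all covariates. A finite-dimensional model for the compliers is thereby fitted with an infinite-dimensional first step, whose validity depends on the smoothness of the non-compliers' distribution. It is natural to ask whether some other loss, auxiliary parameters or further convex steps would remove this price.

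Questions of this type are studied under the name of elicitation complexity \citep{FK}. The lower bounds for convex losses of \citet{AA}, \citet{RA} and \citet{FFW} rest on one observation: a convex loss with $k$ parameters forces the target to be constant on affine sets of distributions of codimension $k$. Such a bound cannot exceed the number of estimating equations that define the target, which is one for a complier quantile and three for CRESTE. \citet{DF} prove an infinite lower bound for the mode, but the mode has no finite system of estimating equations. \citet{Jia} separates estimating equations from single-stage elicitation for central moments, which two convex stages nevertheless deliver. These results do not decide our question.

In this article, we answer it for all multi-stage convex procedures. First, no such procedure with finitely many parameters is Fisher consistent for CQTE or CRESTE, on any neighborhood of a distribution in which non-compliers are present near the quantile (Theorem~\ref{thm1}). A complier quantile therefore minimizes a one-dimensional loss, yet has infinite convex elicitation complexity. Second, we characterize the power of convex estimation for general complier targets. As the instrument weakens, $k$ convex parameters become worth exactly $k$ sequentially chosen Wald ratios (Theorem~\ref{thm2}). Third, we find the order of the smallest possible bias at every complier share, with an exact value for quantiles (Theorem~\ref{thm3}). Finally, a simple estimator with $O(\log n)$ parameters matches the resulting bound and needs no smoothness of the non-compliers (Theorem~\ref{thm4}).

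\section{Preliminaries on Expected Shortfall and Compliers}

This section fixes notation and recalls two identities that are used throughout.

\subsection{Expected Shortfall}
Fix $\alpha\in(0,1)$. For a distribution function $F$ with a finite mean, let $Q_\alpha(F)=\inf\{y:F(y)\ge\alpha\}$ and $S_\alpha(F)=\alpha^{-1}\int_0^\alpha Q_t(F)dt$. Put $\Psi(q,F)=q-\alpha^{-1}\int_{-\infty}^qF(y)dy$, which is affine in $F$. Then $S_\alpha(F)=\max_q\Psi(q,F)$, with the maximum attained at $Q_\alpha(F)$ \citep{RU}. Consequently,
\begin{equation}\label{eq:es}
S_\alpha(F)-\Psi(q,F)=\frac1\alpha\int_{Q_\alpha(F)}^q\{F(y)-\alpha\}dy\ \ge 0 .
\end{equation}

\subsection{The Potential Outcomes Framework}
We observe $O=(Y,D,V,X)$, consisting of an outcome, a binary treatment, a binary instrument and covariates $X\in\R^l$ that include a constant. The potential treatments are $D_0,D_1$ and the potential outcomes are $Y_0,Y_1$, with $D=D_V$ and $Y=Y_D$.

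\begin{assumption}\label{as:iv}
(A1) $(Y_0,Y_1,D_0,D_1)$ is independent of $V$ given $X$. (A2) $\pi(X)=\Pr(V=1|X)$ is bounded away from zero and one. (A3) $D_1\ge D_0$ and $\Pr(D_1>D_0|X)>0$ almost surely.
\end{assumption}

We treat $\pi$ as known, as in a randomized trial; this only strengthens the lower bounds. The population consists of compliers ($D_1>D_0$), always takers and never takers \citep{AIR}, with shares $p$, $p_\at$ and $p_\nt$. The \emph{complier law} is the law of $O$ given $D_1>D_0$. By Theorem 3.1 of \citet{Abadie}, every integrable $\varphi=\varphi(Y,D,X)$ satisfies
\begin{equation}\label{eq:kappa}
\E(\varphi\,|\,D_1>D_0)=\frac{\E(\kappa\varphi)}{\E(\kappa)},\qquad
\kappa=1-\frac{D(1-V)}{1-\pi(X)}-\frac{(1-D)V}{\pi(X)},\qquad \E(\kappa)=p .
\end{equation}
We call such a complier mean a \emph{Wald ratio}. With $Z=(D,X^\top)^\top$, the model of \citet{WTH} is
\begin{equation}\label{eq:model}
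Q_\alpha(Y|Z,D_1>D_0)=Z^\top\beta^*,\qquad S_\alpha(Y|Z,D_1>D_0)=Z^\top\gamma^* .
\end{equation}
The coefficients of $D$ are CQTE and CRESTE, respectively.

For the lower bounds on these two effects it suffices to consider the \emph{basic model}, in which $X$ is independent of all other variables. It is a submodel of \eqref{eq:model}. Let $F_0,F_1$ be the distribution functions of $Y_0,Y_1$ among compliers, and let $F_\nt,F_\at$ be those of $Y$ among never takers and always takers. Then $\mathrm{CQTE}=Q_\alpha(F_1)-Q_\alpha(F_0)$ and $\mathrm{CRESTE}=S_\alpha(F_1)-S_\alpha(F_0)$. The function $F_0$ enters the law of $O$ only through
\begin{equation}\label{eq:cell}
\Pr(V=D=0,\ Y\le y)=(1-\pi)\{pF_0(y)+p_\nt F_\nt(y)\}.
\end{equation}

\section{Convex Procedures}

\subsection{Definition and Asymptotic Bias}

\begin{definition}\label{def}
A \emph{convex procedure with $k$ parameters} has stages $s=1,\dots,\bar s$ of dimensions $k_s\ge1$, with $\sum_sk_s\le k$, and a real-valued link $g(u_1,\dots,u_{\bar s})$. Given $u_1,\dots,u_{s-1}$, stage $s$ specifies a convex set $U_s\subset\R^{k_s}$ and a real loss $L_s(u,o)$ that is measurable in $o$ and convex in $u\in U_s$ for every $o$.

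A sequence $(u_1,\dots,u_s)$ is a \emph{partial solution} at $P$ if each $u_j$ minimizes $\E_PL_j(\cdot,O)$ over $U_j$. It is a \emph{solution} if $s=\bar s$. The procedure is \emph{well defined} at $P$ if, after every partial solution with $0\le s<\bar s$, the next loss is $P$-integrable at each $u$ and its expectation attains a minimum.
\end{definition}

In a sample, expectations are replaced by averages. Convexity for every $o$ is what makes each objective convex for every data set. We impose nothing on the link, or on how a stage depends on earlier ones. The definition covers quantile regression, the two-step method of \citet{Barendse}, constraints and convex penalties. It also covers the estimators of \citet{AAI} and \citet{WTH} when their weights come from logistic or series regressions and are truncated to be nonnegative.

For a target $T$ on a model $\cM$, the \emph{bias} of a procedure is
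\[
\sup_{P\in\cM}\ \sup\{|g(u)-T(P)|:\ u\text{ is a solution at }P\},
\]
taken to be infinite unless the procedure is well defined on $\cM$. Zero bias is Fisher consistency. Let $b_k(T,\cM)$ be the infimum of the bias over convex procedures with $k$ parameters.

\begin{remark}\label{rem:smooth}
Negative weights alone do not prevent exact convex estimation. Proposition~\ref{prop:smooth} in the Appendix shows that finitely many convex stages recover any complier parameter defined by a smooth loss with a strongly convex risk. The obstruction below comes from negative weights combined with the kink of the quantile loss.
\end{remark}

\subsection{Sequential Wald Rules and an Estimation Procedure}\label{sec:est}
A \emph{sequential Wald rule} with $k$ steps evaluates the complier means of at most $k$ bounded functions, each chosen in the light of the previous values, and reports a function of the results. For a target $T$ on a class $\cC$ of complier laws, let $w_k(T,\cC)$ be the infimum over these rules of the largest error on $\cC$. When $p$ is known, each step is a convex stage with loss $(u-\kappa\varphi/p)^2$. An unknown $p$ costs one more parameter.

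The following estimator of $\gamma^*$ in \eqref{eq:model} also uses only weighted averages. Let $\mathcal K$ be a compact convex set with Euclidean projection $\Pi$, and put $\tilde Y(\beta)=Z^\top\beta+\alpha^{-1}\min(Y-Z^\top\beta,0)$.
\begin{itemize}
\setlength{\itemindent}{0.3in}
\item[Step 1:] Compute the signed weights $\kappa_i$. Choose $\hat\beta_0\in\mathcal K$ and a step size $\tau>0$.
\item[Step 2:] For $t=1,\dots,t_n$, set $\hat\beta_t=\Pi[\hat\beta_{t-1}+\tau n^{-1}\sum_i\kappa_iZ_i\{\alpha-I(Y_i\le Z_i^\top\hat\beta_{t-1})\}]$.
\item[Step 3:] Report $\hat\gamma=(\sum_i\kappa_iZ_iZ_i^\top)^{-1}\sum_i\kappa_iZ_i\tilde Y_i(\hat\beta_{t_n})$.
\end{itemize}
Averages and projected averages minimize squared losses, so this is a convex procedure with $(l+1)t_n+O(l^2)$ parameters. Step 2 is the ordinary projected gradient method. Iterating convex problems is also the approach of \citet{KW} to a different instrumental quantile model.

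\section{Asymptotic Properties}

We use the following conditions. Theorem~\ref{thm1} needs (C1)--(C2), Theorem~\ref{thm4} needs (C3)--(C4), and the other two theorems need none of them.
\begin{itemize}
\item[(C1)] $P_0$ belongs to the basic model, with $\E|Y|<\infty$ and $p_\nt>0$. On a compact interval $\mathcal I$ with $Q_\alpha(F_0)$ in its interior, $F_0$ has $r\ge1$ continuous derivatives, $F_0'>0$, and $F_\nt$ has a density bounded away from zero.
\item[(C2)] At each law considered and after each partial solution, the next loss is finite, convex and integrable on an open convex set in which $U_s$ is relatively closed. The set of minimizers over $U_s$ is nonempty and compact.
\item[(C3)] The observations are independent and identically distributed, $X$ is bounded and $\E Y^2<\infty$. Model \eqref{eq:model} holds with $\beta^*\in\mathcal K$, and $J=\E\{I(D_1>D_0)ZZ^\top\}$ is nonsingular.
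\item[(C4)] The complier density of $Y$ given $Z$ is uniformly bounded. For some $c>0$, it is at least $c$ when $|y-Z^\top\beta^*|\le c$.
\end{itemize}
Condition (C1) asks that some never takers have outcomes near the complier quantile. It allows one-sided non-compliance, and by symmetry always takers and $F_1$ could be used instead. Condition (C2) requires neither differentiability nor strict convexity. Conditions (C3)--(C4) restrict the outcomes of non-compliers only through a second moment.

Let $E$ be the space of $C^r$ functions with compact support in the interior of $\mathcal I$, with the $C^r$ norm. For $0<\delta<\min_{\mathcal I}F_0'$, let $\cN=\{h\in E:\|h\|<\delta\}$. Let $P_h$ be obtained from $P_0$ by replacing $F_0$ with $F_0+h$ and changing nothing else.

\begin{theorem}[No finite convex procedure is locally consistent]\label{thm1}
Assume (C1). For every convex procedure that satisfies (C2) on $\{P_h:h\in\cN\}$, there is a segment in $\cN$ whose points all have a common solution, and on which neither CQTE nor CRESTE is constant. In particular, the procedure is not Fisher consistent for either effect.
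\end{theorem}

The theorem holds for any number of parameters, any $\delta$, and any positive share of never takers. The shares and the laws of the non-compliers are the same for all $h$, so the procedure may use them. If $P_0$ has uniform outcome distributions and $r$ is large, every $P_h$ meets the distributional conditions of \citet{WTH}. Their kernel step can therefore not be replaced by any fixed number of finite-dimensional convex steps.

The reason is that the first-order condition of a convex loss certifies optimality under every probability law. This includes laws outside the instrumental variable model, at which the complier density implied by \eqref{eq:cell} is slightly negative. The proof follows the sets of laws with a common minimizer out of the model, and shows that two of them with different quantiles must cross.

The next theorem describes what convex procedures can do for a general target. Covariates and outcomes are arbitrary. Let $\cM(\cC,p)$ consist of all laws satisfying Assumption~\ref{as:iv} with complier share $p$ and complier law in $\cC$.

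\begin{theorem}[Equivalence with sequential Wald ratios]\label{thm2}
Let $\cC$ be the convex hull of finitely many complier laws, and let $T:\cC\to\R$ be continuous. For every $k\ge1$,
\[
b_k\{T,\cM(\cC,p)\}\le w_k(T,\cC)\ \text{ for all }p,\qquad\text{and}\qquad
\lim_{p\to0}b_k\{T,\cM(\cC,p)\}=w_k(T,\cC).
\]
\end{theorem}

The same $k$ appears on both sides. Thus, if a convex procedure achieves some accuracy at all instrument strengths, then $k$ ratios of averages come arbitrarily close to that accuracy. Nonlinear losses and joint minimization bring no gain.

We now fix $p$ and consider the basic model with outcomes in $[0,1]$ and arbitrary non-compliers. Let $\cM_p$ be the submodel in which $F_0$ and $F_1$ have densities between $1/2$ and $2$. Let $\cM_p^+$ be the submodel in which these densities are continuous and positive.

\begin{theorem}[Minimax bias]\label{thm3}
(a) There is a constant $C$, depending only on $\alpha$, such that for all $p\in(0,1]$ and $k\ge3$,
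\begin{align*}
(1-p)^2e^{-Ck}&\le b_k(\mathrm{CRESTE},\cM_p)\le64\,\alpha^{-1}(1-p)^2\,2^{-k},\\
(1-p)e^{-Ck}&\le b_k(\mathrm{CQTE},\cM_p)\le16(1-p)\,2^{-k/2}.
\end{align*}
(b) For all $p\in(0,1)$ and $k\ge1$, we have $b_k\{Q_\alpha(F_0),\cM_p^+\}=2^{-k-1}$.

The lower bounds remain true if there are no always takers and all densities are smooth and positive.
\end{theorem}

By part (a), for fixed $p<1$ a bias of order $n^{-1/2}$ is attainable with a multiple of $\log n$ parameters, and not with $o(\log n)$. The value in part (b) is the error of $k$ bisection steps. It does not depend on $p<1$, whereas at $p=1$ one parameter gives zero bias. Our last theorem shows that the order $\log n$ also suffices with covariates and sampling error.

\begin{theorem}[Asymptotic distribution of $\hat\gamma$]\label{thm4}
Under Assumption~\ref{as:iv} and (C3)--(C4), for every sufficiently small $\tau>0$ there is a constant $C$ such that $t_n\ge C\log n$ implies
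\[
n^{1/2}(\hat\gamma-\gamma^*)\to_dN(0,J^{-1}\Omega J^{-1}),\qquad
\Omega=\E[\kappa^2\{\tilde Y(\beta^*)-Z^\top\gamma^*\}^2ZZ^\top].
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm4} involves no bandwidth and no lower bound on the conditional probability of being a complier. Its influence function lacks the term that estimating $\pi$ contributes in \citet{WTH}, and we make no claim of efficiency.
\end{remark}

\section{Discussion}
Convex estimation of complier tail effects requires a number of parameters that grows with the desired accuracy. The growth can be placed in nonparametric weights, as in \citet{AAI} and \citet{WTH}, or in the number of stages, as in Section~\ref{sec:est}, but it cannot be removed. The proof of Theorem~\ref{thm1} uses only \eqref{eq:cell}. It therefore also applies to the quantile or expected shortfall of one component of a mixture whose other component is known.

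Our lower bounds concern the population values of a procedure, which are its probability limits under the usual consistency conditions. They are not statements of computational hardness, as Theorem~\ref{thm4} makes clear. We have not determined the best constant in the exponent of Theorem~\ref{thm3}(a), or how the required number of parameters grows with $l$. The least favorable densities in that theorem depend on $k$. Under uniform bounds on their derivatives, Theorem~\ref{thm1} still rules out zero bias, but the bias may decay faster in $k$.

\appendix
\section{Propositions}

Proposition~\ref{prop:flat} is the observation of \citet{RA} and \citet{FFW}, written for several stages. Let $\Delta_1,\dots,\Delta_N$ be signed measures of total mass zero, let $P_0$ be a probability law, and suppose that
\begin{equation}\label{eq:family}
P_x=P_0+\sum_{i=1}^Nx_i\Delta_i,\qquad M\sum_{i=1}^N|\Delta_i|\le P_0 .
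\end{equation}
On $\R^N$, the symbols $\|\cdot\|$ and $\dist$ refer to the maximum norm.

\begin{prop}\label{prop:flat}
Under \eqref{eq:family}, let $u$ be a solution at $P_{x^*}$ of a convex procedure with $k$ parameters that is well defined there, where $\|x^*\|<M$. There is a subspace $W\subset\R^N$ of codimension at most $k$ such that $u$ is a solution at $P_{x^*+w}$ whenever $w\in W$ and $\|x^*+w\|\le M$.
\end{prop}
\begin{proof}
Write
\[
P_x=\Big(P_0-M\sum_i|\Delta_i|\Big)+\sum_i\{(M+x_i)\Delta_i^++(M-x_i)\Delta_i^-\}=\sum_ja_j(x)\mu_j .
\]
The measures $\mu_j$ are nonnegative. The functions $a_j$ are affine, positive at $x^*$, and nonnegative for $\|x\|\le M$. For stage $s$, let $f_j=\int L_s(\cdot,o)d\mu_j(o)$ on $U_s$, and $f_j=\infty$ elsewhere. For proper convex functions whose domains have a common relative interior point, the subdifferential of the sum is the sum of the subdifferentials \citep[Theorem 23.8]{Rock}. Hence there are $v_j\in\partial f_j(u_s)$ with $\sum_ja_j(x^*)v_j=0$. If $\|x\|\le M$ and $x$ satisfies the $k_s$ affine equations $\sum_ja_j(x)v_j=0$, then $u_s$ minimizes $\sum_ja_j(x)f_j$. Impose these equations for all $s$.
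\end{proof}

\begin{prop}\label{prop:smooth}
Let $\Theta$ be compact and convex. Let $\rho(\theta;Y,D,X)$ have a Hessian in $\theta$ that is bounded by $\Lambda$ and $\Lambda$-Lipschitz in operator norm. Consider a model on which $\rho$ and its gradient are integrable, and on which the Hessian of $\E(\kappa\rho)$ has eigenvalues at least $\mu>0$ throughout $\Theta$. Then the minimizer $\theta^*$ of $\E(\kappa\rho)$ over $\Theta$ is recovered exactly by a convex procedure with finitely many parameters.
\end{prop}
\begin{proof}
Let $|\kappa|\le\bar\kappa$ and $\epsilon=\mu/(\bar\kappa\Lambda)$. A projected gradient step for $\E(\kappa\rho)$ with step size $1/\Lambda$ is a convex stage, and it contracts by the factor $1-\mu/\Lambda$. A fixed number of steps therefore gives a point $\theta_0$ within $\epsilon$ of $\theta^*$. One more stage gives $H=\E\{\kappa\nabla^2\rho(\theta_0)\}$. The loss
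\[
\kappa\rho(\theta)+\tfrac12(\theta-\theta_0)^\top\{H-\kappa\nabla^2\rho(\theta_0)\}(\theta-\theta_0)
\]
has expectation $\E\{\kappa\rho(\theta)\}$. Within distance $\epsilon$ of $\theta_0$, its Hessian $H+\kappa\{\nabla^2\rho(\theta)-\nabla^2\rho(\theta_0)\}$ is positive semidefinite for every observation. Minimizing over that part of $\Theta$ returns $\theta^*$.
\end{proof}

\section{Proof of Theorems \ref{thm1}--\ref{thm4}}

The proofs rest on three lemmas, which are proved in Appendix~\ref{app:lem}.

In the setting of Theorem~\ref{thm1}, put $G_h=F_0+h-\alpha$. For $h\in\cN$, the function $G_h$ has a unique zero $q(h)$, which is continuous in $h$. Consider affine spaces of the form
\begin{equation}\label{eq:affine}
\mathcal A=\Big\{h\in E:\int_{\mathcal I}a_i(y)h'(y)dy=c_i,\ i=1,\dots,m\Big\},\qquad a_i\in L^1(\mathcal I),\quad 0\le m<\infty .
\end{equation}
A \emph{slice} is a convex subset of $\cN$ that is relatively open in such a space and on which $q$ is not constant.

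\begin{lemma}\label{lem1}
Assume (C1), and let a single convex stage satisfy (C2) at $P_h$ for all $h$ in a slice $\cN'$. Then there are a slice $\cN''\subset\cN'$ and a point $u$ that is a minimizer at $P_h$ for all $h\in\cN''$.
\end{lemma}

A \emph{rule with $d$ queries} evaluates at most $d$ linear functionals of an unknown $x\in\R^N$, each chosen deterministically from the previous answers. Its output depends only on the answers.

\begin{lemma}\label{lem2}
Let $\cX\subset[-1,1]^N$ be compact, $0<\epsilon\le1$, and $m>k$ an integer. Assume \eqref{eq:family} with
\begin{equation}\label{eq:M}
M>2+12m(4m^2/\epsilon)^{m/(m-k)} .
\end{equation}
Let a convex procedure with $k$ parameters be well defined at $P_x$ whenever $\dist(x,\cX)\le\epsilon$. Then there is a rule with $m-1$ queries that, for each $x\in\cX$, outputs a solution of the procedure at some $P_{x'}$ with $\|x'-x\|\le\epsilon$.
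\end{lemma}

For the last lemma, index the coordinates by the sign sequences $v$ of length $0\le|v|\le d$, viewed as the nodes of a binary tree. It adapts the adversary argument behind the optimality of bisection \citep{Sikorski}.

\begin{lemma}\label{lem3}
For every rule with $d$ queries on $[-1,1]^N$, there are a leaf $v=(\sigma_1,\dots,\sigma_d)$ and an affine map $t\mapsto x(t)$ from $[-1,1]$ into $[-1,1]^N$ with the following properties. The answers do not depend on $t$, $x_v(t)=t$, and $x_{(\sigma_1,\dots,\sigma_{j-1})}(t)=\sigma_j$ for $1\le j\le d$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
The set $\cN$ is a slice. Apply Lemma~\ref{lem1} to the first stage, fix the resulting $u_1$, apply it to the second stage on the smaller slice, and continue. This yields a slice whose points have a common solution. It contains $h_1,h_2$ with $q(h_1)\ne q(h_2)$, so CQTE is not constant between them. Let $\bar h$ be their midpoint. Since $q(\bar h)$ differs from $q(h_1)$ or from $q(h_2)$, \eqref{eq:es} gives
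\[
S_\alpha(F_0+\bar h)=\frac12\sum_{i=1}^2\Psi\{q(\bar h),F_0+h_i\}<\frac12\sum_{i=1}^2S_\alpha(F_0+h_i).
\]
Hence CRESTE is not constant on the segment either.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
The inequality holds because sequential Wald rules are convex procedures.

For the limit, let $\bar C$ be the average of the laws that generate $\cC$. Write $\cC=\{C_x:x\in\cX_0\}$ with $C_x=\bar C+\sum_{i\le N}x_i\Gamma_i$. Here the signed measures $\Gamma_i$ are linearly independent, and $\cX_0\subset[-1,1]^N$ is a polytope with $0$ in its interior. The case $N=0$ is trivial. Each generating law is at most a multiple of $\bar C$, so $\sum_i|\Gamma_i|\le c_1\bar C$ for some $c_1$. By linear independence, every linear functional of $x$ equals $\int\varphi\,dC_x-\int\varphi\,d\bar C$ for some bounded $\varphi$. Since $V=D$ for compliers, $\varphi$ can be taken to depend on $(Y,D,X)$ only. A rule with $k$ queries is thus a sequential Wald rule.

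Give always takers and never takers the share $(1-p)/2$ each. Give the former the law of $(X,Y_1)$, and the latter the law of $(X,Y_0)$, that compliers have under $\bar C$. The law of $O$ among always takers then agrees with $\bar C$ on $\{V=1\}$, and the law among never takers agrees with $\bar C$ on $\{V=0\}$. Let $P_x$ be the law of $O$ when the complier law is $C_x$. It lies in $\cM(\cC,p)$ for $x$ in the interior of $\cX_0$. Since $P_0\ge\bar C/2$, \eqref{eq:family} holds with $\Delta_i=p\Gamma_i$ and $M=1/(2c_1p)$.

Fix $\theta\in(0,1)$. Choose $\epsilon\le1-\theta$ such that the closed $\epsilon$-neighborhood of $\cX=\theta\cX_0$ lies in the interior of $\cX_0$. For all small $p$, \eqref{eq:M} holds with $m=k+1$. Take a procedure with finite bias $b$ on $\cM(\cC,p)$. For $x\in\cX_0$, run the rule of Lemma~\ref{lem2} on $\theta x$ and apply the link. This uses $k$ Wald ratios, and the result is within $b$ of $T(C_{x'})$ for some $x'$ with $\|x'-x\|\le2(1-\theta)$. Thus $w_k(T,\cC)\le b+\omega_T(2-2\theta)$, where $\omega_T$ is the modulus of continuity of $x\mapsto T(C_x)$. Take the infimum over procedures, let $p\to0$, and then let $\theta\to1$.
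\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
\emph{Upper bounds.} For $a=0,1$, one stage with the quantile loss gives an $\alpha$-quantile $\tilde q_a\in[0,1]$ of $Y$ given $V=D=a$. This conditional law is a mixture with weight at least $p$ on $F_a$. Therefore $|F_a(\tilde q_a)-\alpha|\le1-p$, and $|\tilde q_a-Q_\alpha(F_a)|\le2(1-p)$ on $\cM_p$.

Each value $F_a(y)$ is a Wald ratio. Hence $j$ bisection steps in each arm give $\hat q_a$ with $|\hat q_a-Q_\alpha(F_a)|\le2(1-p)2^{-j}$. One more Wald ratio gives $\Psi(\hat q_1,F_1)-\Psi(\hat q_0,F_0)$. By \eqref{eq:es},
\[
0\le S_\alpha(F_a)-\Psi(\hat q_a,F_a)\le4\alpha^{-1}(1-p)^24^{-j}.
\]
We have used $2j+3$ parameters, and $j=\lfloor(k-3)/2\rfloor$ gives the upper bounds in (a). For (b), bisect $[0,1]$ a total of $k$ times and report the midpoint.

\emph{A least favorable family.} Let $p<1$ and let $d\ge k$ be an integer. Put $m=d+1$ and $\epsilon=16^{-2d}/512$. Let $M$ exceed the right side of \eqref{eq:M} by one, and put $\omega=(1-p)\min(\alpha,1-\alpha)/M$. Fix a smooth function $0\le\chi\le1$ with support in $(-1,1)$, equal to one on $[-1/2,1/2]$, with $|\chi'|\le4$. For the nodes of the tree of depth $d$, define
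\[
\ell_v=\omega16^{-|v|},\qquad y_\emptyset=\alpha,\qquad y_{(v,\pm1)}=y_v\pm\frac{\ell_v}{16},\qquad
h_v(y)=-\frac{\ell_v}{16}\,\chi\Big(\frac{y-y_v}{\ell_v}\Big).
\]
Let $\mathcal I_v=(y_v-\ell_v,y_v+\ell_v)$. The intervals of the two children of $v$ are disjoint, and $h_v=-\ell_v/16$ on both. The derivatives $h_v'$ thus have disjoint supports, and $|h_v'|\le1/4$. It follows that
\[
F^x(y)=y+\sum_vx_vh_v(y),\qquad 0\le y\le 1,
\]
has a smooth density between $1/2$ and $3/2$ whenever $\|x\|\le2$.

Let $P_x$ have $F_0=F^x$, uniform $F_1$, and no always takers. Give the never takers a smooth positive density that is at least $1/(4\omega)$ on $\mathcal I_\emptyset$. By \eqref{eq:cell}, the measure $\sum_v|\Delta_v|$ is carried by $\{V=D=0,Y\in\mathcal I_\emptyset\}$. There its density is at most $(1-\pi)/4$, while that of $P_0$ is at least $(1-\pi)(1-p)/(4\omega)$. So \eqref{eq:family} holds.

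Write $\ell=\omega16^{-d}$. If $\|x'-x\|\le\epsilon$, then $F^{x'}-F^x$ vanishes off $\mathcal I_\emptyset$ and is at most $\epsilon\omega/15$ in absolute value. For $\|x\|\le1$, this gives
\begin{equation}\label{eq:lip}
|Q_\alpha(F^{x'})-Q_\alpha(F^x)|\le\frac{2\epsilon\omega}{15}\le\frac{\ell}{32},\qquad
|S_\alpha(F^{x'})-S_\alpha(F^x)|\le\frac{2\epsilon\omega^2}{15\alpha}\le\frac{\ell^2}{2048\alpha}.
\end{equation}

Take any convex procedure with $k$ parameters that is well defined on this family. Apply Lemma~\ref{lem2} with $\cX=[-1,1]^N$, and then Lemma~\ref{lem3}. We obtain a leaf $v$, an affine path $x(t)$ and a single $u$ such that, for each $t$, $u$ is a solution at some point within $\epsilon$ of $x(t)$. For $|y-y_v|\le\ell/2$, we have $F^{x(t)}(y)=\alpha+y-y_v-t\ell/16$. By \eqref{eq:es},
\begin{equation}\label{eq:path}
Q_\alpha(F^{x(t)})=y_v+\frac{t\ell}{16},\qquad S_\alpha(F^{x(t)})=\Psi(y_v,F^{x(t)})+\frac{t^2\ell^2}{512\alpha}.
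\end{equation}

\emph{Lower bounds in (a).} The term $\Psi(y_v,F^{x(t)})$ is affine in $t$. The second difference of $S_\alpha(F^{x(t)})$ over $t=-1,0,1$ is therefore $\ell^2/(256\alpha)$, and $g(u)$ misses CRESTE by at least $\ell^2/(1024\alpha)$ at one of these points. By \eqref{eq:lip}, the bias is at least $\ell^2/(2048\alpha)$. In the same way, the bias for CQTE is at least $\ell/32$. Choose $d=2k-1$. The exponent in \eqref{eq:M} is then $2$, so $\log M=O(k)$ and $\ell\ge(1-p)e^{-C'k}$, with $C'$ depending only on $\alpha$.

\emph{Lower bound in (b).} Choose $d=k$. The $2^k$ intervals $[y_v-\ell/32,y_v+\ell/32]$ of the leaves are disjoint and do not depend on the procedure. Given $\theta<1$, take a smooth increasing diffeomorphism $\phi$ of $[0,1]$ that maps each of them onto an interval of length at least $\theta2^{-k}$. Replacing $Y$ by $\phi(Y)$ sends our family into $\cM_p^+$. A convex procedure applied to the transformed data is a convex procedure for the original data. By \eqref{eq:lip} and \eqref{eq:path} at $t=\pm1$, it has a common solution at two laws whose transformed quantiles are at least $\theta2^{-k}$ apart. Its bias is at least $\theta2^{-k-1}$. Let $\theta\to1$.
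\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
\begin{proof}
Norms are Euclidean in this proof. Let $\psi(\beta)=\E[\kappa Z\{I(Y\le Z^\top\beta)-\alpha\}]$. By \eqref{eq:kappa} and (C3)--(C4), there are $\Lambda\ge\mu>0$ such that
\[
\|\psi(\beta)\|\le\Lambda\|\beta-\beta^*\|,\qquad(\beta-\beta^*)^\top\psi(\beta)\ge\mu\|\beta-\beta^*\|^2\qquad(\beta\in\mathcal K).
\]
The second bound holds because $e=Z^\top(\beta-\beta^*)$ is bounded, and the complier distribution function satisfies $e\{F(Z^\top\beta^*+e|Z)-\alpha\}\ge c|e|\min(|e|,c)$.

Let $\xi_n$ be the supremum over $\beta$ of the distance between $\psi$ and its sample version. Half-spaces form a VC class and $\kappa Z$ is bounded, so $\xi_n=O_p(n^{-1/2})$. For $\tau\le\mu/\Lambda^2$, expanding the square gives
\[
\|\hat\beta_t-\beta^*\|\le(1-\tau\mu)^{1/2}\|\hat\beta_{t-1}-\beta^*\|+\tau\xi_n .
\]
Hence $\|\hat\beta_{t_n}-\beta^*\|=O_p(n^{-1/2})$ if $t_n\ge(\tau\mu)^{-1}\log n$.

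The functions $m_\beta=\kappa Z\{\tilde Y(\beta)-Z^\top\gamma^*\}$ are square integrable and uniformly Lipschitz in $\beta$. By \eqref{eq:es}, \eqref{eq:kappa} and (C4), $\|\E m_\beta\|=O(\|\beta-\beta^*\|^2)$. The empirical process of a Lipschitz parametric class is asymptotically equicontinuous \citep[Example 19.7 and Lemma 19.24]{vdV}. Therefore
\[
n^{-1/2}\sum_im_{\hat\beta_{t_n}}(O_i)=n^{-1/2}\sum_im_{\beta^*}(O_i)+o_p(1).
\]
The left side equals $(n^{-1}\sum_i\kappa_iZ_iZ_i^\top)\,n^{1/2}(\hat\gamma-\gamma^*)$, and the matrix converges in probability to $J$. The central limit theorem completes the proof.
\end{proof}

\section{Proof of Lemmas \ref{lem1}--\ref{lem3}}\label{app:lem}

\subsection{Proof of Lemma \ref{lem1}}
We use two classical results. If $L(u,o)$ is finite and convex in $u$ on an open convex set and integrable in $o$, then each subgradient of $\E L(\cdot,O)$ at $u$ equals $\E v(O)$ for an integrable $v$ with $v(o)\in\partial L(u,o)$ almost surely \citep{IT}. A correspondence from a compact convex Euclidean set to itself, with closed graph and nonempty convex values, has a fixed point \citep{Kakutani}. The idea of working at a point of maximal rank is borrowed from the theory of developable hypersurfaces \citep{HN}.

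\begin{proof}
Let the stage have loss $L$ and constraint set $U$. Let $\cN'$ be open in the space $\mathcal A$ of \eqref{eq:affine}, whose defining functionals we may take to be linearly independent. Let $E_0$ be the linear space parallel to $\mathcal A$.

For every $h\in E$, \eqref{eq:cell} defines a signed measure $P_h=P_0+\Delta_h$. Here $\Delta_h$ has density $(1-\pi)ph'(y)$ on $\{V=D=0\}$, and $|d\Delta_h/dP_0|$ is at most a constant times $\|h\|$. For $h\in\cN$, the laws $P_h$ and $P_0$ have bounded densities with respect to each other. The risk $\int L(u,o)dP_h(o)$ is thus defined for all $h\in E$ and is affine in $h$. Put $c_0=p_\nt\inf_{\mathcal I}F_\nt'/p>0$, and call $h$ \emph{admissible} if $G_h'\ge-c_0$ on $\mathcal I$. For admissible $h$, the measure $P_h$ is nonnegative.

A \emph{certificate} at $h\in\cN'$ is a pair $(u,v)$ with $u\in U$, with $v$ integrable and $v(o)\in\partial L(u,o)$ almost surely, and with $(u'-u)^\top\int v\,dP_h\ge0$ for all $u'\in U$. By (C2) and the first classical result, every minimizer belongs to a certificate. Write $A_v\nu=\int v\,d\Delta_\nu$. Each coordinate of $A_v$ is a functional of the type in \eqref{eq:affine}. We record two facts.
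\begin{itemize}
\item[(F1)] The set of $h\in E$ at which a given $u$ is a minimizer is convex. If $u$ is a minimizer along a segment and $u'$ is a minimizer at an interior point, then $u'$ is a minimizer along the whole segment. Indeed, the difference of their risks is affine and nonnegative on the segment, and vanishes at an interior point.
\item[(F2)] If $(u,v)$ is a certificate at $h$, $A_v\nu=0$ and $h+\nu$ is admissible, then $u$ is a minimizer at $h+\nu$. To see this, integrate the subgradient inequality against $P_{h+\nu}\ge0$.
\end{itemize}

\emph{Step 1: Reduction.} Suppose that $h^+,h^-\in\cN'$ have a common minimizer $u$ and that $q(h^+)\ne q(h^-)$. Take a certificate $(u,v)$ at $h^+$, and let $W=E_0\cap\ker A_v$. The space $\mathcal A''=h^++W+\R(h^--h^+)$ is of the form \eqref{eq:affine}. By (F1) and (F2), $u$ is a minimizer on the convex hull of $h^-$ and $(h^++W)\cap\cN'$. The interior of this hull relative to $\mathcal A''$ contains the open segment between $h^+$ and $h^-$, so it is the required slice. It therefore suffices to derive a contradiction from the hypothesis
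\begin{equation}\label{eq:hyp}
\text{any two points of $\cN'$ with a common minimizer have the same value of $q$.}
\end{equation}

\emph{Step 2: A point of maximal rank.} Let $\varrho(h)$ be the smallest rank of $A_v$ on $E_0$ among the certificates at $h$. Choose $h_0\in\cN'$ at which it takes its largest value $\varrho$.

By (C2), the minimizers at $h_0$ have a compact convex neighborhood inside the open domain of $L$. On this neighborhood the risk converges uniformly as $h\to h_0$. By convexity, the neighborhood contains all minimizers at all $h$ near $h_0$. Also by convexity, the subgradients of $L(\cdot,o)$ on it are bounded by a constant times the sum of $|L(\cdot,o)|$ over finitely many fixed points. Hence all certificates near $h_0$ satisfy $|v|\le\bar v$ for one $\bar v\in L^1(P_0)$.

Consequently, certificates $(u_j,v_j)$ at $h_j\to h_0$ have a subsequence along which $u_j\to u$ and $v_j\to v$ weakly in $L^1(P_0)$. The limit is a certificate at $h_0$: the subgradient inequalities, integrated over any measurable set, pass to the limit, and $\int v_jdP_{h_j}\to\int v\,dP_{h_0}$.

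We claim that there are a finite-dimensional $H\subset E_0$ and a constant $C$ such that every $h\in\cN'$ near $h_0$ has a certificate with the property
\begin{equation}\label{eq:inverse}
\text{for each $\nu\in E_0$ there is $\tau\in H$ with $A_v\tau=A_v\nu$ and $\|\tau\|\le C|A_v\nu|$.}
\end{equation}
Let $H_1\subset H_2\subset\cdots$ be finite-dimensional spaces with dense union in $E_0$. If the claim fails, there are $h_j\to h_0$ whose certificates $(u_j,v_j)$ of smallest rank violate \eqref{eq:inverse} with $H=H_j$ and $C=j$. Pass to a limiting certificate $(u,v)$. The rank of $A_v$ is at least $\varrho$ on $E_0$, and hence on some $H_i$. On $H_i$ the maps $A_{v_j}$ converge to $A_v$, while their ranks on $E_0$ are at most $\varrho$. For large $j$ they therefore have the same range on $H_i$ as on $E_0$, and their nonzero singular values on $H_i$ are bounded away from zero. This contradicts the choice of $v_j$ and proves the claim.

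Let $q_0=q(h_0)$. Some $\tau_1\in E_0$ has $\tau_1(q_0)>0$, because otherwise $q=q_0$ on $\cN'$. Enlarge $H$ to contain $\tau_1$. Let $\mathbb B\subset H$ be a closed ball about zero of radius at most $c_0/4$. Take it so small that $h_0+\mathbb B\subset\cN'$, the conclusions above hold on $h_0+\mathbb B$, and $\tau_1\{q(h)\}>0$ there.

\emph{Step 3: Opening a gap at the quantile.} We construct $\nu\in E_0$ and $w>0$ such that
\begin{equation}\label{eq:gap}
G_{h_0+\nu}\text{ is nondecreasing and vanishes on }[q_0-w,q_0+w],
\end{equation}
and such that $C\int\bar v\,d|\Delta_\nu|$ is at most half the radius of $\mathbb B$.

Let $\chi_0$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\nu_w(y)=-\chi_0\{(y-q_0)/w\}G_{h_0}(y)$. For small $w$, this function lies in $E$ and satisfies \eqref{eq:gap}. Its derivative is bounded uniformly in $w$ and is supported on an interval of length $4w$. Hence $\int a_i\nu_w'\to0$ and $\int\bar v\,d|\Delta_{\nu_w}|\to0$ as $w\to0$.

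The functionals in \eqref{eq:affine} remain linearly independent on the functions in $E$ that vanish near $q_0$. Indeed, a combination of the $a_i$ that annihilates these functions is almost everywhere constant on each side of $q_0$. The corresponding functional is then a multiple of $h\mapsto h(q_0)$, and the multiple is zero because the functional annihilates $\tau_1$. So there are $e_j\in E$, vanishing near $q_0$, with $\int a_ie_j'=I(i=j)$. For small $w$, the function $\nu=\nu_w-\sum_i(\int a_i\nu_w')e_i$ has all the stated properties, since $G_{h_0}'$ is bounded away from zero on $\mathcal I$.

\emph{Step 4: Two segments cross.} Choose $\lambda\in(1,2]$ with $(\lambda-1)\sup|\nu'|\le c_0/2$. For $b\in\mathbb B$ and $\tau\in\mathbb B/2$, define the segment
\[
\Sigma(b,\tau)=\{h_0+b+s(\nu-\tau):1-\lambda\le s\le\lambda\}.
\]
The values $s=0$ and $s=1$ are interior. All points of the segment are admissible, because $G_{h_0+s\nu}'\ge-c_0/2$ and $\|b-s\tau\|\le c_0/2$. This is where the never takers are needed.

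Let $\Theta(b)$ be the set of $\tau\in\mathbb B/2$ for which the points of $\Sigma(b,\tau)$ have a common minimizer. It is nonempty by \eqref{eq:inverse}, Step 3 and (F2). By (F1), the common minimizer can be taken to be any fixed minimizer at $h_0+b$, so $\Theta(b)$ is convex. The graph of $\Theta$ is closed, because these minimizers stay in a compact subset of $U$ and the risk is jointly continuous.

For small $t\ne0$, Kakutani's theorem applied to $b\mapsto t\tau_1+\Theta(b)$ gives $b_t\in\mathbb B$ with $b_t-t\tau_1\in\Theta(b_t)$. The segment $\Sigma_t=\Sigma(b_t,b_t-t\tau_1)$ has a common minimizer $u_t$. It passes through $h_t=h_0+b_t$ at $s=0$ and through $h_0+\nu+t\tau_1$ at $s=1$. By \eqref{eq:hyp}, the affine function $h\mapsto G_h\{q(h_t)\}$ vanishes on $\Sigma_t$ near $h_t$, and hence on all of $\Sigma_t$. At $s=1$ this reads
\[
G_{h_0+\nu}\{q(h_t)\}=-t\,\tau_1\{q(h_t)\}.
\]
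By \eqref{eq:gap}, $q(h_t)<q_0-w$ for $t>0$, and $q(h_t)>q_0+w$ for $t<0$.

Let $t\downarrow0$ and $t\uparrow0$ along sequences on which $(b_t,u_t)$ converges. We obtain segments $\Sigma^\pm$ with common minimizers $u^\pm$. They pass through points $h^\pm\in\cN'$ with $q(h^-)-q(h^+)\ge2w$, and both have $h_0+\nu$ as an interior point. By (F1), $u^-$ is a minimizer along $\Sigma^+$. Thus $h^+$ and $h^-$ have a common minimizer, contradicting \eqref{eq:hyp}.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}
\begin{proof}
Put $\eta=\epsilon/(2m)$. The rule works in rounds. Each round either fixes the output of one stage or makes one query. We follow it until all stages are fixed or the $m$th query is made. Since $\bar s\le k\le m-1$, this takes at most $2m-2$ rounds.

After round $j$, the rule holds the outputs of the fixed stages, the compact set $\cX_j$ of points of $\cX$ that agree with all answers, and a lower semicontinuous convex function $B_j:\R^N\to[0,\infty]$. With $K_j=\{B_j\le j\}$, it maintains two properties:
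\begin{itemize}
\item[(i)] every point of $\cX_j$ is within $j\eta$ of $K_j$;
\item[(ii)] the fixed outputs form a partial solution at $P_y$ whenever $B_j(y)<\infty$ and $\|y\|\le2$.
\end{itemize}
Initially $\cX_0=\cX$ and $B_0=0$.

\emph{Step 1: Round $j$.} Choose $a_j\in\cX_{j-1}$ and $x_j\in K_{j-1}$ with $\|x_j-a_j\|\le(j-1)\eta$. Let $L$ and $U$ describe the first stage that is not yet fixed, and let $z_j$ be a minimizer of that stage at $P_{x_j}$. Its regret
\[
R_j(y)=\sup_{u\in U}\int\{L(z_j,o)-L(u,o)\}dP_y(o),\qquad y\in\R^N,
\]
is a supremum of affine functions. It is nonnegative, and it vanishes exactly where $z_j$ is a minimizer. For $\delta\ge0$, put
\[
K(\delta)=\{B_{j-1}\le j,\ R_j\le j\delta\},\qquad f(\delta)=\max_{a\in\cX_{j-1}}\dist\{a,K(\delta)\}.
\]
Each $K(\delta)$ is closed, convex and contains $x_j$. We shall choose $\delta_j$ with $f(\delta_j)\le j\eta$ and set $B_j=\max(B_{j-1},R_j/\delta_j)$, where $0/0=0$ and $c/0=\infty$ for $c>0$. Then $K_j=K(\delta_j)$, so (i) is preserved.

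If $f(0)\le j\eta$, take $\delta_j=0$, fix the output of the stage at $z_j$, and make no query. This preserves (ii).

Otherwise $f(0)>j\eta$. The set $\{(y,\delta):y\in K(\delta)\}$ is convex, so $f$ is convex and hence continuous on $(0,\infty)$. Also $f(\delta)\to f(0)$ as $\delta\downarrow0$, because the closed sets $K(\delta)$ decrease to $K(0)$. By (i), each $a\in\cX_{j-1}$ is within $(j-1)\eta$ of a point of $K_{j-1}$. At that point the stage has a minimizer, so $R_j$ is finite. Covering $\cX_{j-1}$ by finitely many balls of radius $\eta/2$ shows that $f(\delta)<j\eta$ for large $\delta$. We can therefore choose $\delta_j>0$ with $f(\delta_j)=j\eta$.

Let $a_j'\in\cX_{j-1}$ be at distance $j\eta$ from $K_j$. By separation, there is a linear functional $\varphi_j$ of dual norm one with
\begin{equation}\label{eq:sep}
\varphi_j(y)\le\varphi_j(a_j')-j\eta\qquad(y\in K_j).
\end{equation}
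The rule queries $\varphi_j$. Put $e_j=a_j'-a_j$. Applying \eqref{eq:sep} to $x_j$, and using that $a_j$ and $a_j'$ agree with all earlier answers, we get
\begin{equation}\label{eq:tri}
\varphi_j(e_j)\ge\eta,\qquad\|e_j\|\le2,\qquad\varphi_i(e_j)=0\ \text{ for every earlier query round }i .
\end{equation}
If all stages are fixed before the $m$th query, then (i) and (ii) give the conclusion of the lemma. Suppose instead that the $m$th query is made, in round $\bar\jmath\le2m-2$.

\emph{Step 2: All queries nearly vanish on one large subspace.} Choose $x^*\in K_{\bar\jmath}$ within $\epsilon$ of $\cX$, and extend the fixed outputs to a solution at $P_{x^*}$. Let $W$ be the subspace of Proposition~\ref{prop:flat}. On the set $\{x^*+w:w\in W,\ \|w\|\le M-2\}$, every stage has a constant minimizer. Each $R_j$ with $j\le\bar\jmath$ is therefore affine on this set. It is also nonnegative, and the set is symmetric about $x^*$. Hence $R_j(x^*+w)\le2R_j(x^*)$, and so $B_{\bar\jmath}(x^*+w)\le2\bar\jmath$.

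Let $j$ be a query round. Since $B_j(x_j)\le j-1$ and $B_j\le B_{\bar\jmath}$, convexity shows that $x_j+(x^*+w-x_j)/(2\bar\jmath)$ lies in $K_j$. Now $\|x_j\|\le2$, $\|x^*\|\le2$ and $\|a_j'\|\le1$, so \eqref{eq:sep} gives $\varphi_j(w)\le6\bar\jmath+4\le12m$. By homogeneity,
\begin{equation}\label{eq:small}
|\varphi_j(w)|\le\zeta\|w\|\quad(w\in W),\qquad\zeta=\frac{12m}{M-2}.
\end{equation}

\emph{Step 3: A determinant.} Let $\Phi$ be the $m\times m$ matrix with entries $\varphi_i(e_j)$, indexed by the query rounds. By \eqref{eq:tri}, it is triangular, $\det\Phi\ge\eta^m$, and its singular values are at most $2m$. The vectors $c\in\R^m$ with $\sum_jc_je_j\in W$ form a subspace of dimension at least $m-k$. On it, \eqref{eq:small} gives $\|\Phi c\|_2\le2m\zeta\|c\|_2$. So at least $m-k$ singular values are at most $2m\zeta$, and
\[
\eta^m\le(2m)^m\zeta^{m-k}.
\]
This says that $\zeta\ge\{\epsilon/(4m^2)\}^{m/(m-k)}$, which contradicts \eqref{eq:M}.
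\end{proof}

\subsection{Proof of Lemma \ref{lem3}}
\begin{proof}
Add zero queries, if necessary, so that there are exactly $d$. We show by induction on $j$ that there are a node $v$ of depth $j$ and an affine map, from the cube indexed by the subtree at $v$ into $[-1,1]^N$, with three properties. The map preserves the coordinates of that subtree. It sets each ancestor of $v$ to the sign that leads toward $v$. The first $j$ answers are constant on its image.

For $j=0$, take the identity. Given the map at depth $j<d$, the next query is the same throughout its image. Composed with the map, it has the form $c+c'x_v+\lambda_+^\top x^++\lambda_-^\top x^-$, where $x^\pm$ are the coordinates of the subtrees at $(v,\pm1)$. By symmetry, suppose that $\|\lambda_+\|_1\le\|\lambda_-\|_1$. Set
\[
x_v=1,\qquad x^-=-\frac{\lambda_+^\top x^+}{\|\lambda_-\|_1}\,\mathrm{sign}(\lambda_-),
\]
with $x^-=0$ if $\lambda_-=0$. This choice is affine in $x^+$, stays in the cube, and makes the answer constant. The induction continues at $(v,+1)$. At $j=d$ the only free coordinate is $t=x_v$.
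\end{proof}

\end{document}
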